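# An $\ell_1$ Theory of Data Augmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Data augmentation trades real training examples for synthetic ones. Dao et al. argued that, for a kernel classifier, this trade approximately amounts to changing the kernel. We determine when that view is right and what replaces it when it is not. The analysis allows any feature map and any label-independent augmentation, with no locality or group assumption. It measures a scheme by its loss on true labels together with its ability to fit random ones.

If the augmented scores have a bounded second moment, an explicit kernel matches the scheme with no augmentation and the same number $n$ of real examples. With only a $p$-th moment, $1<p<2$, the kernel needs up to $n^{p/(2p-2)}$ examples, and this exponent is sharp. With only a first moment, the augmented SVM is equivalent to $\ell_1$ regularization: up to logarithmic factors, $n$ real and $N$ synthetic examples suffice exactly when the targets have $\ell_1$ norm $O(\sqrt n)$ in some dictionary of $N$ functions. Thus augmentation can beat every kernel exponentially on sparse targets. On single-index models in dimension $d$, however, it needs $n\gtrsim(d/\log N)^k$ real examples to certify an improvement over polynomials of degree below $k$.

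## 1 Introduction

Training on transformed copies of the data is a standard way to get by with fewer labeled examples. Copies are cheap and labels are not, so the basic question is one of exchange. How many real examples can a given number of synthetic ones replace, and on which problems?

Dao et al. (2019) proposed to study augmentation through kernels. They showed that a Markov chain of transformations followed by a nearest-neighbor rule produces a kernel classifier. They also showed that local transformations act on a kernel classifier approximately by averaging its features and penalizing its variance. Their stated aim was a translation between augmentation and kernel design. However, their expansion requires that transformations barely move the features, and it does not compare sample complexities. It leaves open how much augmentation can do that a well-chosen kernel cannot.

In this paper, we give such a translation for the objective they study. Our benchmark is the *certificate* of a predictor: its expected objective on true labels, plus the amount by which training lowers the objective on random labels. Every guarantee derived from a label-independent bound on the generalization gap is at least this large. Our lower bounds concern certificates and approximate minimizers. The corresponding statements about the test error of exact interpolators are false (Appendix A.1).

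First, in Section 3, we show that training on random labels attaches a function of the input to every synthetic point. These functions reproduce every predictor of the augmented model, with the predictor's own scores as coefficients.

Next, in Section 4, we use this representation to characterize the power of augmentation. Square-integrable scores give a kernel, and integrable scores give an $\ell_1$ ball with one coordinate per synthetic example. Matching constructions show that both the $\ell_1$ description and the exponents between the two regimes are sharp.

Finally, in Section 5, we apply the characterization. Augmentation lets a kernel classifier select a few features from a long list. It does not let the classifier find an unknown direction in high dimension, unless the number of synthetic examples is exponential in a power of the dimension.

## 2 Related Work

The view of augmentation as a quadratic penalty goes back at least to Bishop (1995), and Wager et al. (2013) developed it for dropout. Lin et al. (2024) and Morisset et al. (2026) analyze general augmentations for least squares. For groups, Chen et al. (2020) prove variance reduction, and Mei et al. (2021) quantify the gain through invariant kernels. Tahmasebi et al. (2026) determine how many sampled group elements a projection estimator needs to reach the invariant rate. Shao et al. (2022) characterize PAC learning under a given invariance. These works take the transformations as given, whereas we bound what any choice of transformations and features can achieve.

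Perturbations are known to induce non-Euclidean penalties. Xu et al. (2009) show that worst-case perturbations act as norm regularizers, and Helmbold and Long (2015) separate dropout from both $\ell_1$ and $\ell_2$ regularization. Our constructions are in this spirit. The main new direction is the converse, that no augmentation certifies more than an $\ell_1$ penalty does. Rajput et al. (2019) count the copies needed to enforce a margin, and Geiping et al. (2023) measure exchange rates between real and synthetic data empirically.

Lower bounds for arbitrary kernels rest on dimension or margin (Ben-David et al., 2002; Linial and Shraibman, 2009; Kamath et al., 2020). For the square loss, the augmented predictor is linear in the $n$ labels, so dimension arguments constrain $n$. For the hinge and logistic losses, they constrain only the number $N$ of synthetic examples. Our bounds constrain $n$.

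Finally, the comparison of true and random labels is the randomization test of Zhang et al. (2017), and our measure of it resembles offset Rademacher complexity (Liang et al., 2015). Vadhan (2017) and Kothari and Livni (2018) show that an algorithm that distinguishes true from random labels can be boosted into a learner. The latter reduction turns $n$ examples into $O(n^3)$ at fixed accuracy and gives no fixed representation. We use convex duality to obtain a label-independent linear representation, and lose at most a logarithm.

## 3 Data Augmentation as a Dictionary

Inputs $x$ are drawn from a fixed distribution $P$ on $\mathcal X$, and labels lie in $\{\pm1\}$. A *task* is a conditional law of $y$ given $x$. We write $\|\cdot\|_P$ and $\langle\cdot,\cdot\rangle_P$ for the norm and inner product of $L^2(P)$. The hinge risk $H(F)=\mathbf E(1-yF(x))_+$ bounds the classification error of $F$.

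**Augmentation Schemes.** A scheme may be tailored to $P$ and to a family of tasks, but not to the unknown task.

**Definition 1.** A *scheme* consists of a finite set $\Omega$ of synthetic points, a feature map $\phi:\Omega\to\mathbb R^D$, a ridge parameter $\lambda\ge0$, and a rule that assigns to each $x$ a random probability distribution $\tau$ on $\Omega$. The distribution $\tau$ comes from a fixed finite list and is independent of $y$ given $x$. Write $f_w(t)=w^\top\phi(t)$. Given $n\ge2$ independent triples $(x_i,y_i,\tau_i)$, the scheme minimizes
$$
g(w)=\frac1n\sum_{i=1}^n\mathbf E_{t\sim\tau_i}\,\ell\big(y_if_w(t)\big)+\lambda\|w\|^2. \tag{1}
$$
If every $\tau$ has at most $s$ atoms, the scheme uses $N=ns$ (weighted) *synthetic examples*.

A deterministic $\tau=T(x)$ gives the objective of Dao et al., including the case where $T(x)$ is generated by their Markov chain acting on inputs. Taking $\tau$ to be the empirical distribution of $s$ draws gives sampled augmentation. Finiteness only avoids measurability questions, since no bound depends on $|\Omega|$ or $D$. In general we write $T(x)=\mathbf E[\tau\mid x]$, $Q=\mathbf E\,\tau$ and $\psi(x)=\mathbf E_{t\sim T(x)}\phi(t)$.

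The loss $\ell$ is convex and nonnegative, and for some $a,b>0$ it satisfies
$$
1-az\le\ell(z)\le1-az+bz^2\qquad(z\in\mathbb R). \tag{2}
$$
This covers the hinge loss, the base-2 logistic loss and the square loss $(1-z)^2$. Some statements also require $\ell$ to be $G$-Lipschitz, which implies $a\le G$. The hinge loss has $a=G=1$ and $b=1/4$.

For a fresh example $(x,y)$ and $t\sim T(x)$, put
$$
L(w)=\mathbf E\,\ell(yf_w(t)),\qquad M_p(w)=\big(\mathbf E|f_w(t)|^p\big)^{1/p}.
$$
A small value of $L(w)$ says that $w$ solves the task and that the transformations preserve its predictions.

**Definition 2.** Let $g_\sigma$ be the objective (1) with the labels replaced by independent uniform signs $\sigma_i$. The *memorization* of the scheme and the *certificate* of $w$ are
$$
\mathrm{Mem}=1-\mathbf E\inf_w g_\sigma(w)\in[0,1],\qquad \mathrm{Cert}(w)=L(w)+\lambda\|w\|^2+\mathrm{Mem}.
$$

To see why this is a natural benchmark, suppose that on every task the trained model has expected test loss at most $\mathbf E\inf g+\varepsilon$. The resulting guarantee against a comparator $w$ is $L(w)+\lambda\|w\|^2+\varepsilon$. On random labels every predictor has test loss at least $1$, so $\varepsilon\ge\mathrm{Mem}$. No guarantee of this form can therefore be smaller than $\mathrm{Cert}(w)$.

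**Random Labels Yield a Dictionary.** The following theorem is the basis of the paper. When $\lambda=0$, we have $\xi=0$, and terms containing $1/\lambda$ are omitted throughout.

**Theorem 1.** *For every scheme there are functions $\chi_t:\mathcal X\to\mathbb R$ for $t\in\Omega$, and a map $\xi:\mathcal X\to\mathbb R^D$, with*
$$
\frac1b\,\mathbf E_{t\sim Q}\|\chi_t\|_P^2+\frac1\lambda\,\mathbf E\|\xi(x)\|^2\le4n\,\mathrm{Mem}, \tag{3}
$$
*such that for every task and every $w$, the function*
$$
F_w(x)=\mathbf E_{t\sim Q}\big[f_w(t)\chi_t(x)\big]+w^\top\xi(x) \tag{4}
$$
*satisfies $H(F_w)\le L(w)+\mathrm{Mem}$. If $\ell$ is $G$-Lipschitz, then also $\|\chi_t\|_P\le G\sqrt n$ for every $t$.*

The idea is as follows. If a random label at $x$ is not fitted, then the force it exerts in the dual problem is balanced by the ridge penalty and by the synthetic copies of other examples. The value $\chi_t(x)$ records the average response of the dual weight at $t$. By Bessel's inequality, a single dual weight cannot respond strongly to many independent labels, and this gives (3). The proof is in Appendix A.

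**Takeaways.** The functions $\chi_t$ do not depend on the task. Their coefficients in (4) are the scores $f_w(t)$, so the geometry of augmentation is decided by the moments of those scores. The square loss controls the second moment, since $M_2(w)\le1+\sqrt{L(w)}$. Lipschitz losses can control only the first. They do so whenever labels are noisy: if both labels always have conditional probability at least $\eta$, then (2) gives $M_1(w)\le L(w)/(a\eta)$.

## 4 Power of Augmentation: Kernels and Sparsity

We now work out what each moment condition allows. Proofs are in Appendix B.

### 4.1 Data Augmentation as a Change of Kernel

Theorem 1 defines the kernel
$$
K^\star(x,x')=b^{-1}\,\mathbf E_{t\sim Q}[\chi_t(x)\chi_t(x')]+\lambda^{-1}\xi(x)^\top\xi(x').
$$
The *plain SVM* of radius $R$ minimizes the empirical hinge loss over the ball of radius $R$ in the Hilbert space of the kernel. It uses no augmentation.

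**Theorem 2.** *Fix a scheme, a task and a predictor $w$.*

*(a) If $bM_2(w)^2+\lambda\|w\|^2\le R^2$, then the plain SVM with kernel $K^\star$ and radius $R$, trained on $n$ examples, has expected hinge risk at most*
$$
L(w)+\mathrm{Mem}+4R\sqrt{\mathrm{Mem}}.
$$

*(b) Let $\ell$ be $G$-Lipschitz, $1<p<2$, $q=p/(p-1)$ and $\varepsilon>0$. Suppose $M_p(w)\le M$ and $\lambda\|w\|^2\le1$. With a radius that does not depend on $w$ or the task, the plain SVM with kernel $K^\star$ has expected hinge risk at most $L(w)+\mathrm{Mem}+2\varepsilon$ once it has*
$$
n'\ge16n/\varepsilon^2+16bG^{-2}\big(GM\sqrt n/\varepsilon\big)^{q}
$$
*examples.*

*(c) Let $\mathcal X$ be finite and $\varepsilon>0$, and suppose $\mathrm{Mem}\le\varepsilon$ for every input distribution. Then a single kernel has the following property for all input distributions and tasks. If $b\max_x\mathbf E_{t\sim T(x)}f_w(t)^2+\lambda\|w\|^2\le R^2$, its plain SVM of radius $R$ on $n$ examples has expected hinge risk at most $L(w)+3\varepsilon+7R\sqrt\varepsilon$.*

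Part (a) confirms the kernel view for transformations that need not be local. Part (b) leaves room for a polynomial advantage, $n$ against $n^{q/2}$. All of that room can be used.

**Proposition 1.** *Let $P$ be uniform on $\{\pm1\}^d$, consider the $d$ tasks $y=x_j$, and use the hinge loss. Let $1<p<2$, $0<\varepsilon<1/2$ and $n\ge8\varepsilon^{-2}d^{2/q}\ln(2d/\varepsilon)$. There is a scheme with the linear kernel such that, on task $j$,*
$$
\mathrm{Cert}(e_j)\le2\varepsilon,\qquad M_p(e_j)\le3,
$$
*and every minimizer of $g$ has expected test error at most $\varepsilon+d^{-1/q}$.*

*In contrast, let $K$ be any kernel and $n'\le d$. Every rule that outputs the sign of a linear combination of $K(x_1,\cdot),\dots,K(x_{n'},\cdot)$ has expected error at least $\frac12-\sqrt{n'\ln(ed/n')/(2d)}$ on one of the tasks.*

At fixed accuracy, every kernel thus needs $\Omega(d)=\Omega((n/\log n)^{q/2})$ examples.

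### 4.2 Data Augmentation as $\ell_1$ Regularization

As $p\to1$ the exponent $q/2$ diverges, and the limiting resource becomes the number of synthetic examples. A *dictionary* of size $m$ is a list of functions $\chi_1,\dots,\chi_m$ with $\|\chi_j\|_P\le1$. We write $c\cdot\chi=\sum_jc_j\chi_j$.

**Theorem 3 (From augmentation to sparsity).** *Let $\ell$ be $G$-Lipschitz. Every scheme with $N$ synthetic examples determines a random dictionary of size at most $2N$ with the following property. For every task and every $w$, there are coefficients $c$ such that, in expectation over the dictionary,*
$$
H(c\cdot\chi)\le\mathrm{Cert}(w),\qquad\|c\|_1\le S\sqrt n,\qquad\mathbf E_x|c\cdot\chi(x)|\le S,
$$
*where $S=GM_1(w)+\mathrm{Cert}(w)$.*

Conversely, rare impulse noise on single features realizes every $\ell_1$ ball.

**Theorem 4 (From sparsity to augmentation).** *Let $\ell$ be $G$-Lipschitz. Fix a dictionary of size $m$ and $0<\delta<1/2$, and put $\Lambda=\ln(2m/\delta)$ and $v=\sqrt{3\Lambda/n}$. There are features $\phi:\mathcal X\to\mathbb R^m$ and a scheme with $\lambda=0$ and $N\le3n+32m\Lambda$, in which each copy of $\phi(x)$ changes at most one coordinate, such that:*

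*(a) $\mathbf E|f_c(t)-c\cdot\chi(x)|\le(1+16G/a)\,v\|c\|_1$ for all $c\in\mathbb R^m$;*

*(b) $\mathrm{Mem}\le3\delta$;*

*(c) on every task, $\mathbf E\sup_w\big[\Pr(yw^\top\phi(x)\le0)-g(w)\big]\le3\delta$.*

Part (c) bounds the actual test error of every exact or approximate minimizer.

To state the resulting equivalence, fix a family of tasks and use the hinge loss.

- The family is *certified at* $(n,N,\varepsilon,M)$ if, for some scheme with $n$ real and $N$ synthetic examples, every task has a $w$ with $\mathrm{Cert}(w)\le\varepsilon$ and $M_1(w)\le M$.
- It is *represented at* $(B,m,\varepsilon,M)$ if, for some dictionary of size $m$, every task has a $c$ with $H(c\cdot\chi)\le\varepsilon$, $\|c\|_1\le B$ and $\mathbf E|c\cdot\chi(x)|\le M$.

In both cases the scheme or dictionary may be drawn at random from a finite list, independently of the task, and the bounds are then read in expectation.

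**Corollary 1 (Exchange rate).** *Let $\varepsilon\le1$, $B\ge1$ and $0<\delta<1/2$.*

*(i) A family certified at $(n,N,\varepsilon,M)$ is represented at $\big((M+1)\sqrt n,\,2N,\,\varepsilon,\,M+1\big)$.*

*(ii) A family represented at $(B,m,\varepsilon,M)$ is certified at $(n,N,\varepsilon+4\delta,M+\delta)$, with*
$$
n=O\big(B^2\delta^{-2}\log(m/\delta)\big),\qquad N=O\big(n+m\log(m/\delta)\big).
$$

Part (i) is Theorem 3, and part (ii) is Theorem 4 with $n$ chosen so that $17vB\le\delta$. Both theorems also cover the logistic loss. For that loss, $\ell(rz)\le\ell(r)+Gr(1-z)_+$ when $r>0$. So for small $\varepsilon$, part (ii) holds after multiplying $B$, $M$ and $\varepsilon$ by $O(\log(1/\varepsilon))$.

### 4.3 Connections to Prior Work

**Feature averaging.** The proof of Theorem 1 gives $\mathbf E|F_w(x)-a\,w^\top\psi(x)|\le2M_2(w)\sqrt{b\,\mathrm{Mem}}$. Under a second moment bound, $F_w$ is therefore close to a multiple of the feature-averaged predictor of Dao et al.

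**Variance regularization.** We have $M_2(w)^2=\mathbf E(w^\top\psi(x))^2+\mathbf E\,\mathbf{Var}_{t\sim T(x)}f_w(t)$. The last term is their second-order penalty without its curvature weight. For bounded average scores, the kernel view holds when this variance is merely bounded. By Proposition 1, no lower moment can take its place.

**Composed transformations.** In their Markov chain with total rate $\beta$, an example undergoes $j$ transformations with probability $\beta^j/(1+\beta)^{j+1}$. If each step doubles a score, its $p$-th moment stays bounded as the state space grows only when $\beta(2^p-1)<1$. Heavy tails can thus arise from composition alone.

## 5 Consequences: Selecting Features and Learning Features

### 5.1 Augmentation Can Select Features

On the uniform cube, a Boolean function of $k$ unknown coordinates has $\ell_1$ norm at most $2^{k/2}$ in the dictionary of parities of degree at most $k$. By Theorem 4, an augmented SVM learns all such functions to fixed accuracy from $O(2^kk\log d)$ real examples and $d^{O(k)}$ synthetic ones. By Proposition 1, every plain kernel method needs $\Omega(d)$ real examples already for $k=1$.

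More generally, a class of VC dimension $V$ has an $\varepsilon$-cover in $L^1(P)$ of size $e^{O(V\log(1/\varepsilon))}$ (Haussler, 1995). With this cover as the dictionary, Theorem 4 learns the class to error $O(\varepsilon)$ from $O(V\varepsilon^{-2}\log(1/\varepsilon))$ real examples. The synthetic budget is now exponential in $V$. We next show that a superpolynomial budget can be unavoidable.

### 5.2 Augmentation Cannot Cheaply Learn a Direction

Let $P$ be uniform on the unit sphere of $\mathbb R^d$, with $d\ge3$. In a *single-index model*, task $\theta$ has $\Pr(y=1\mid x)=\eta(\theta^\top x)$, where the link $\eta$ is known and the unit vector $\theta$ is not. For $k\ge1$, let $H_k$ be the infimum of the hinge risk over polynomials of degree less than $k$.

Rotation-invariant kernel regression with far fewer than $d^k$ examples cannot improve on such polynomials in square loss (Ghorbani et al., 2021). We show that a barrier at this scale survives every kernel and every augmentation. Put
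$$
\kappa_m=3\big(30(k+\lceil\ln m\rceil)/d\big)^{k/2}.
$$

**Theorem 5.** *Let $\ell$ be $G$-Lipschitz. For every scheme with $N$ synthetic examples there is a task $\theta$ on which every $w$ satisfies*
$$
\mathrm{Cert}(w)\ge H_k-\Big((GM_1(w)+1)\,\sqrt n\,\kappa_{2N}\Big)^{1/2}.
$$

For fixed $k$ and bounded $M_1(w)$, certifying any constant improvement over $H_k$ requires
$$
n=\Omega\big((d/\log N)^k\big).
$$
If $\eta$ is bounded away from $0$ and $1$, the bound on $M_1(w)$ is automatic.

For example, let $y$ indicate whether $|\theta^\top x|$ exceeds its median. Then $H_2=1$, and the class has VC dimension $O(d)$. Yet with polynomially many synthetic examples, a nontrivial certificate needs $\Omega(d^2/\log^2d)$ real ones. Below this scale, the training objective also fails to separate the target from a useless predictor.

**Proposition 2.** *Let $\ell$ be $G$-Lipschitz. Suppose $y=h(\theta^\top x)\in\{\pm1\}$ is orthogonal to all polynomials of degree less than $k$, and let $\theta$ be uniformly random. Fix a scheme with at most $s$ copies per example. Let $\theta\mapsto w_\theta$ be bounded and measurable, with $\mathbf E_{\theta,\tau}(\mathbf E_{t\sim\tau}|f_{w_\theta}(t)|)^2\le M^2$. If $\delta=\sqrt n\,\kappa_s\le1/2$, there is a data-dependent $\tilde w$ with*
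$$
\mathbf E\,g(\tilde w)\le\mathbf E\,g(w_\theta)+2GM\delta\qquad\text{and}\qquad\mathbf E\,L(\tilde w)\ge1-2GM\delta.
$$

Both results are proved in Appendix C.

## 6 Conclusion

We have characterized what label-independent augmentation can certify for a convex kernel classifier. With a second moment, it can be replaced by a kernel. With a first moment, it is $\ell_1$ regularization, in which synthetic examples pay for the size of the dictionary and real examples pay for the norm. Transformations that depend on the labels, mix several examples or adapt to the current model lie outside Definition 1, as do learned feature maps. Their exchange rates remain open.

## A Proofs and Further Results for Section 3

We first prove a version of Theorem 1 conditional on $Z=(\tau_2,\dots,\tau_n)$. Its key step takes the degree-one part of a function of random signs, which is the Rademacher projection of Banach space theory (Maurey and Pisier, 1976).

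**Lemma 1.** *There are numbers $\mu_1,\mu_2\ge0$ with $\mu_1+\mu_2=\mathrm{Mem}$, and functions $\chi^Z_{j,t}$, $\xi^Z$ and $\Delta^Z\ge0$ on $\mathcal X$, such that*
$$
F^Z_w(x)=\frac1{n-1}\sum_{j=2}^n\mathbf E_{t\sim\tau_j}\big[f_w(t)\chi^Z_{j,t}(x)\big]+w^\top\xi^Z(x) \tag{5}
$$
*has the following properties. Here $x\sim P$ is independent of $Z$.*

*(i) For all $w,x,y$ we have $(1-yF^Z_w(x))_+\le\mathbf E_{t\sim T(x)}\ell(yf_w(t))+\Delta^Z(x)$. Also $\mathbf E\Delta^Z(x)=\mu_1$.*

*(ii) $\mathbf E\,\mathbf E_{t\sim\tau_j}\|\chi^Z_{j,t}\|_P^2\le4bn\mu_1$ and $\mathbf E\|\xi^Z(x)\|^2\le4\lambda n\mu_2$.*

*(iii) If $\ell$ is $G$-Lipschitz, then $\mathbf E[\|\chi^Z_{j,t}\|_P^2\mid\tau_j]\le G^2n$ and $\mathbf E|F_w^Z(x)|\le GM_1(w)$.*

*(iv) $\mathbf E|F^Z_w(x)-a\,w^\top\psi(x)|\le2M_2(w)\sqrt{b\mu_1}$.*

*Proof.* **The dual problem.** Let $\ell^\circ(\alpha)=\inf_z[\ell(z)+\alpha z]$. By (2),
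$$
1-\ell^\circ(\alpha)\ge(\alpha-a)^2/(4b). \tag{6}
$$
If $\ell$ is $G$-Lipschitz, then $\ell^\circ(\alpha)=-\infty$ for $|\alpha|>G$.

Both terms of $g_\sigma$ are finite, nonnegative and convex. Fenchel duality (Rockafellar, 1970, §31) therefore gives optimal dual weights $\alpha_j(t)$ with
$$
\inf_wg_\sigma(w)=\frac1n\sum_j\mathbf E_{t\sim\tau_j}\ell^\circ(\alpha_j(t))-\frac{\|u\|^2}{4\lambda},\qquad u=\frac1n\sum_j\sigma_j\,\mathbf E_{t\sim\tau_j}[\alpha_j(t)\phi(t)]. \tag{7}
$$
When $\lambda=0$, we have $u=0$. Set $\alpha_j(t)=a$ off the support of $\tau_j$.

The weights are functions of the list $((\tau_i,\sigma_i))_{i\le n}$. Since the dual objective is concave, we may average a choice of optimal weights over all reorderings of the list. We can thus assume that permuting the examples permutes the weights. Taking expectations in (7) gives $\mathrm{Mem}=\mu_1+\mu_2$, where
$$
\mu_1=\mathbf E\,\mathbf E_{t\sim\tau_j}[1-\ell^\circ(\alpha_j(t))]\quad\text{(for any $j$)},\qquad\mu_2=\mathbf E\|u\|^2/(4\lambda).
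$$

**The representation.** Averaging over the signs only, put
$$
\hat\alpha_{ij}(t)=\mathbf E_\sigma[\sigma_i\sigma_j\alpha_j(t)],\qquad\hat u_i=\mathbf E_\sigma[\sigma_iu].
$$
Multiply the definition of $u$ by $n\sigma_1w^\top$ and average over $\sigma$:
$$
\mathbf E_\sigma\mathbf E_{t\sim\tau_1}[\alpha_1(t)f_w(t)]=n\,w^\top\hat u_1-\sum_{j\ge2}\mathbf E_{t\sim\tau_j}[\hat\alpha_{1j}(t)f_w(t)].
$$
Let $\mathbf E^x$ denote the average over $\tau_1$ given $x_1=x$, with $Z$ held fixed. Define
$$
\chi^Z_{j,t}(x)=-(n-1)\,\mathbf E^x\hat\alpha_{1j}(t),\qquad\xi^Z(x)=n\,\mathbf E^x\hat u_1,
$$
$$
\Delta^Z(x)=\mathbf E^x\mathbf E_\sigma\mathbf E_{t\sim\tau_1}[1-\ell^\circ(\alpha_1(t))].
$$
The identity above becomes
$$
F^Z_w(x)=\mathbf E^x\mathbf E_\sigma\mathbf E_{t\sim\tau_1}[\alpha_1(t)f_w(t)]. \tag{8}
$$

The definition of $\ell^\circ$ gives $1-\alpha z\le\ell(z)+1-\ell^\circ(\alpha)$. Apply this with $\alpha=\alpha_1(t)$ and $z=yf_w(t)$, and average as in (8). The right side is nonnegative, so it also bounds the positive part of the left side. This proves (i). Equation (8) also gives the second claim of (iii). With (6) and Cauchy–Schwarz, it gives (iv).

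**The norms.** For fixed $j$, the functions $\sigma_i\sigma_j$ with $i\ne j$ are orthonormal and have mean zero. By Bessel's inequality, for any constant $\alpha_0$,
$$
\sum_{i\ne j}\hat\alpha_{ij}(t)^2\le\mathbf E_\sigma(\alpha_j(t)-\alpha_0)^2.
$$
Given $\tau_j$, the $n-1$ terms on the left have equal expectations. Jensen's inequality now yields
$$
\mathbf E\big[\|\chi^Z_{j,t}\|_P^2\mid\tau_j\big]\le(n-1)^2\,\mathbf E\big[\hat\alpha_{1j}(t)^2\mid\tau_j\big]\le n\,\mathbf E\big[(\alpha_j(t)-\alpha_0)^2\mid\tau_j\big].
$$
Taking $\alpha_0=0$ proves the first claim of (iii). Taking $\alpha_0=a$, averaging over $t\sim\tau_j$ and using (6) proves the first claim of (ii).

Likewise $\sum_i\|\hat u_i\|^2\le\mathbf E_\sigma\|u\|^2$. Hence $\mathbf E\|\xi^Z(x)\|^2\le n^2\,\mathbf E\|\hat u_1\|^2\le n\,\mathbf E\|u\|^2=4\lambda n\mu_2$. ∎

*Proof of Theorem 1.* Draw $I$ uniformly from $\{2,\dots,n\}$ and then $t_I\sim\tau_I$, so that $t_I$ has law $Q$. Put
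$$
\chi_t=\mathbf E[\chi^Z_{I,t}\mid t_I=t],\qquad\xi=\mathbf E\,\xi^Z,
$$
with $\chi_t=0$ if $Q(t)=0$. Then $F_w=\mathbf E_ZF_w^Z$. Jensen's inequality turns (i) into the hinge bound and (ii) into (3). Given $(I,\tau_I)$, the point $t_I$ is independent of $Z$, so (iii) gives $\|\chi_t\|_P\le G\sqrt n$. ∎

### A.1 Discussion

The certificate cannot be replaced by the test error of an exact minimizer. Take the tasks $y=x_j$ on the cube, with the linear kernel, the hinge loss and $\lambda=0$. Let $T(x)$ be uniform on $x+\{\pm\frac12\}^d$. The predictor $2e_j$ has zero loss and scores bounded by $3$.

Every exact minimizer then satisfies $y_iw^\top x_i\ge1+\frac12\|w\|_1$, as in Xu et al. (2009). Applying fact (R2) below to $2w/\|w\|_1$ bounds its expected test error by $4\sqrt{2\ln(2d)/n}$. This beats every kernel, by Proposition 1, although all moments are bounded. Some control of memorization is therefore necessary in Theorem 2.

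## B Proofs for Section 4

We use two standard facts.

**(R1)** If $\varphi$ is $G$-Lipschitz, then for any functions $\Psi,z_1,\dots,z_n$ of $w$,
$$
\mathbf E_\sigma\sup_w\Big[\Psi(w)+\sum_i\sigma_i\varphi(z_i(w))\Big]\le\mathbf E_\sigma\sup_w\Big[\Psi(w)+G\sum_i\sigma_iz_i(w)\Big]
$$
(Meir and Zhang, 2003).

**(R2)** Consider the expected supremum of the hinge risk minus the empirical hinge loss on $n$ examples. Over a ball of radius $R$ for a kernel $K$, it is at most $2R\sqrt{\mathbf EK(x,x)/n}$. Over linear predictors on $\{\pm1\}^d$ with $\ell_1$ norm at most $B$, it is at most $2B\sqrt{2\ln(2d)/n}$. These follow from symmetrization, (R1) and the usual Rademacher bounds (Bartlett and Mendelson, 2002).

### B.1 The Kernel Regime

*Proof of Theorem 2.* The kernel $K^\star$ has the feature map
$$
\Phi(x)=\big(b^{-1/2}(\chi_t(x))_t,\ \lambda^{-1/2}\xi(x)\big)\in L^2(Q)\oplus\mathbb R^D.
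$$
By (3), $\mathbf EK^\star(x,x)\le4n\,\mathrm{Mem}$. By (4), $F_w=\langle(\sqrt b\,f_w,\sqrt\lambda\,w),\Phi\rangle$, so its squared norm is at most $bM_2(w)^2+\lambda\|w\|^2$. By (R2), the SVM on $n'$ examples has expected hinge risk within $4R\sqrt{\mathrm{Mem}\cdot n/n'}$ of the best function in its ball. Taking $n'=n$ proves (a).

For (b), choose $U$ with $U^{p-1}=G\sqrt n\,M^p/\varepsilon$. In (4), replace $f_w(t)$ by $f_w(t)\mathbf 1\{|f_w(t)|\le U\}$. Since $\|\chi_t\|_P\le G\sqrt n$, this moves $F_w$ by at most $G\sqrt n\,M^pU^{1-p}=\varepsilon$ in $L^2(P)$. The new function has squared norm at most $R^2=1+bM^pU^{2-p}$. The estimation error is at most $\varepsilon$ once $n'\ge16nR^2/\varepsilon^2$. Substituting $U$ gives the stated bound.

For (c), perform the construction for each input distribution $P$, obtaining $K_P^\star$, $F_{w,P}$ and $\Delta_P=\mathbf E_Z\Delta^Z$. These are defined on all of $\mathcal X$. The function
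$$
r_P(x)=\Delta_P(x)+K_P^\star(x,x)/(4n)
$$
has $P$-mean at most $2\varepsilon$. By the minimax theorem, some finite convex combination $\sum_P\pi_Pr_P$ is at most $3\varepsilon$ at every $x$.

Let $K=\sum_P\pi_PK_P^\star$ and $F=\sum_P\pi_PF_{w,P}$. Then $K(x,x)\le12n\varepsilon$. The direct sum of the feature maps, weighted by $\sqrt{\pi_P}$, shows that $F$ has norm at most $R$. The pointwise bound in Lemma 1(i) gives $H(F)\le L(w)+3\varepsilon$ under every input distribution. Now apply (R2), using $2\sqrt{12}<7$. ∎

*Proof of Proposition 1.* **The scheme.** Put $A=d^{1/p}$, $\gamma=A/d=d^{-1/q}$ and $\lambda=0$. Let $\tau=T(x)$ give weight $1-\varepsilon$ to $x$ and weight $\varepsilon/(2d)$ to each point $x\pm Ae_l$. On task $j$,
$$
g(e_j)=L(e_j)=\varepsilon\gamma/2,\qquad M_p(e_j)^p\le1+\varepsilon(2A)^p/d\le3.
$$
By convexity, an example with margin $z=yw^\top x$ has augmented loss at least
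$$
(1-\varepsilon)(1-z)_++\tfrac\varepsilon2\big(1+\gamma\|w\|_1-z\big)_+. \tag{9}
$$

For random labels, let $\rho=\|\frac1n\sum_i\sigma_ix_i\|_\infty$. Then (9) gives $g_\sigma(w)\ge1-\frac\varepsilon2+(\frac{\varepsilon\gamma}2-\rho)\|w\|_1$. By Hoeffding's inequality,
$$
\Pr(\rho>\varepsilon\gamma/2)\le2d\,e^{-n\varepsilon^2\gamma^2/8}\le\varepsilon.
$$
Hence $\mathrm{Mem}\le3\varepsilon/2$ and $\mathrm{Cert}(e_j)\le2\varepsilon$.

For true labels, a minimizer $w$ has $g(w)\le\varepsilon\gamma/2$. By (9), the rescaled predictor $w/(1+\gamma\|w\|_1)$ has empirical hinge loss at most $\gamma$. Its $\ell_1$ norm is at most $1/\gamma$, so (R2) bounds its expected error by $\gamma+\varepsilon$.

**The lower bound.** This is the counting argument of Ben-David et al. (2002). Use the same training inputs and internal randomness for all $d$ tasks, and condition on them. The $d$ output functions are linear forms in the vector $(K(x_i,x))_{i\le n'}$. By Sauer's lemma, their vector of signs takes at most $(ed/n')^{n'}$ values as $x$ varies.

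For uniform $x$, the largest inner product of $x$ with one of these sign vectors has expectation at most $\sqrt{2dn'\ln(ed/n')}$. Dividing by $d$ bounds the average, over tasks, of the correlation between prediction and label. The error bound follows. ∎

### B.2 The Sparse Regime

*Proof of Theorem 3.* Draw $Z$. The first part of the dictionary consists of the nonzero functions $\chi^Z_{j,t}$ with $j\ge2$ and $t\in\operatorname{supp}\tau_j$, each normalized in $L^2(P)$. There are at most $(n-1)s$ of them. Their coefficients in (5) are
$$
\tau_j(t)\,f_w(t)\,\|\chi^Z_{j,t}\|_P/(n-1).
$$
By Lemma 1(iii), these have expected $\ell_1$ norm at most $G\sqrt n\,M_1(w)$.

For the ridge term, let $\nu_1\ge\nu_2\ge\cdots$ be the positive eigenvalues of $\mathbf E_x[\xi^Z(x)\xi^Z(x)^\top]$, with orthonormal eigenvectors $o_l$ and sum $\nu$. Then
$$
w^\top\xi^Z=\sum_l(w^\top o_l)\sqrt{\nu_l}\,\zeta_l,
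$$
where the functions $\zeta_l=o_l^\top\xi^Z/\sqrt{\nu_l}$ are orthonormal. Add those with $l\le n$ to the dictionary, whose size is now at most $2N$.

The retained coefficients have $\ell_1$ norm at most $\|w\|\sqrt\nu$. The discarded terms have $L^2(P)$ norm at most $\|w\|\sqrt{\nu/n}$. By Lemma 1(ii),
$$
\mathbf E\,\|w\|\sqrt{\nu/n}\le2\sqrt{\lambda\|w\|^2\mu_2}\le\lambda\|w\|^2+\mu_2\le\mathrm{Cert}(w).
$$
With Lemma 1(iii), this gives the bounds on $\|c\|_1$ and $\mathbf E_x|c\cdot\chi(x)|$. With Lemma 1(i), it gives
$$
\mathbf E\,H(c\cdot\chi)\le L(w)+\mu_1+\lambda\|w\|^2+\mu_2=\mathrm{Cert}(w).\qquad∎
$$

*Proof of Theorem 4.* **The scheme.** Obtain $\phi_j$ by clipping $\chi_j$ to $[-1/v,1/v]$ and rounding toward zero to a multiple of $v/2$. Then $\|\phi_j\|_P\le1$. Since $(|z|-1/v)_+\le vz^2/4$, we also have $\mathbf E|\phi_j-\chi_j|\le v$.

Split the coordinates into
$$
r=\min\big(m,\max(1,\lfloor n/(8\Lambda)\rfloor)\big)
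$$
blocks of size at most $\lceil m/r\rceil$. Each example chooses a block uniformly at random. For each $j$ in that block, it receives the two copies $\phi(x)\pm Ae_j$, each with weight $\omega=8Grv/(aA)$. The remaining weight goes to $\phi(x)$. Choose $A\ge4rm/v$ large enough that $2m\omega\le\delta$. Synthetic points are their own feature vectors.

If $r=m$, then $N=3n$. Otherwise $r\ge n/(16\Lambda)$, and $N\le n(3+2m/r)\le3n+32m\Lambda$.

The expected change in the score of $c$ is $2\omega A\|c\|_1/r=16Gv\|c\|_1/a$. Adding the error $v\|c\|_1$ from clipping and rounding proves (a).

**The induced penalty.** Let $\mathcal E$ be the event that every block is chosen at least $n/(2r)$ times. It is certain if $r=1$. Otherwise, Chernoff's bound gives $\Pr(\mathcal E^c)\le re^{-n/(8r)}\le\delta/2$.

Put $z_i=y_iw^\top\phi(x_i)$, so that $|z_i|\le\|w\|_1/v$. By (2) and nonnegativity,
$$
\ell(z_i+Aw_j)+\ell(z_i-Aw_j)\ge a(A|w_j|-|z_i|).
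$$
On $\mathcal E$, the modified copies therefore contribute at least $a\omega(A/(2r)-m/v)\|w\|_1\ge2Gv\|w\|_1$ to the objective. Thus, for all $w$,
$$
g(w)\ge\frac{1-\delta}n\sum_i\ell(z_i)+2Gv\|w\|_1\qquad\text{on }\mathcal E. \tag{10}
$$

**Random labels.** Let $\rho=\|\frac1n\sum_i\sigma_i\phi(x_i)\|_\infty$. For $z\ge1$, Bernstein's inequality gives
$$
\Pr(\rho>zv)\le2m\exp\Big(-\frac{nz^2v^2}{2+2z/3}\Big)\le2m\,e^{-\Lambda z}.
$$
Hence $\Pr(\rho>v)\le\delta$ and $\mathbf E(\rho/v-1)_+\le\delta/\Lambda\le\delta$. On $\mathcal E\cap\{\rho\le v\}$, (2) and (10) give
$$
g_\sigma(w)\ge1-\delta+(2Gv-a\rho)\|w\|_1\ge1-\delta.
$$
Since $g_\sigma\ge0$ always, this proves (b).

**Test error.** The loss $\tilde\ell=\min(\ell,1)$ is $G$-Lipschitz and equals $1$ on $(-\infty,0]$. Let
$$
\Gamma=\sup_w\Big[\mathbf E\,\tilde\ell(yw^\top\phi(x))-\frac1n\sum_i\tilde\ell(z_i)-2Gv\|w\|_1\Big]\ge0.
$$
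The bracket is negative when $\|w\|_1>1/(2Gv)$, so the supremum may be restricted to the complementary ball. Symmetrization and (R1) give
$$
\mathbf E\Gamma\le2\,\mathbf E\sup_{\|w\|_1\le1/(2Gv)}G(\rho-v)\|w\|_1=\mathbf E(\rho/v-1)_+\le\delta.
$$
On $\mathcal E$, (10) bounds the test error minus $g(w)$ by $\delta+\Gamma$. Off $\mathcal E$, this difference is at most $1$. This proves (c). ∎

## C Proofs for Section 5

Write $h_\theta(x)=h(\theta^\top x)$. The next lemma says that a small dictionary has little correlation with a function of a random direction.

**Lemma 2.** *Suppose $|h|\le1$ and $h_\theta$ is orthogonal to all polynomials of degree less than $k$. For every dictionary of size $m$ and uniformly random $\theta$,*
$$
\mathbf E_\theta\max_j\langle h_\theta,\chi_j\rangle_P^2\le\kappa_m^2.
$$

*Proof.* The spherical harmonics of degree $l\ge1$ span a space of dimension
$$
D_l=\binom{d+l-2}l+\binom{d+l-3}{l-1}.
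$$
This is nondecreasing in $l$ and at least $(d/l)^l$. Let $\chi^{(l)}$ be the component of $\chi$ in that space. The Funk–Hecke formula gives
$$
\langle h_\theta,\chi\rangle_P=\sum_{l\ge k}\hat h_l\,\chi^{(l)}(\theta),\qquad\sum_lD_l\hat h_l^2=\|h_\theta\|_P^2\le1.
$$
We also use hypercontractivity on the sphere: a harmonic $Y$ of degree $l$ satisfies $\|Y\|_{L^r}\le(r-1)^{l/2}\|Y\|_{L^2}$ for $r\ge2$ (Beckner, 1992).

Put $J=k+\lceil\ln m\rceil$ and $\varrho=e\sqrt{J/d}$, so that $\kappa_m\ge3(2\varrho)^k$. If $\varrho>1/2$, the claim is trivial, because each correlation is at most $1$.

Suppose then that $\varrho\le1/2$. For $k\le l\le J$, take $r=1+J/l$. Bounding a maximum by an $\ell_r$ norm gives
$$
\Big\|\max_j|\hat h_l\chi_j^{(l)}|\Big\|_{L^2}\le m^{1/r}(r-1)^{l/2}D_l^{-1/2}\le e^l(J/l)^{l/2}(l/d)^{l/2}=\varrho^l.
$$
For the sum of all degrees above $J$, orthogonality and a sum over $j$ give the bound $\sqrt{m/D_J}\le\varrho^J$. By the triangle inequality, the total is at most $3\varrho^k\le\kappa_m$. ∎

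*Proof of Theorem 5.* We have $H(F)=\max_\pi\mathbf E[\pi(x,y)(1-yF(x))]$, where $\pi$ ranges over the weak-\* compact set of $[0,1]$-valued functions. By the minimax theorem, there is such a $\pi$ with $\mathbf E\pi=H_k$ and $\mathbf E[\pi\,y\,F(x)]=0$ for every polynomial $F$ of degree less than $k$.

Averaging over the rotations that fix $\theta$ preserves both properties. So we may take $\pi$ to be a function of $(\theta^\top x,y)$, and the same function then serves for every $\theta$. The function $h_\theta(x)=\mathbf E[\pi y\mid x]$ satisfies the hypotheses of Lemma 2. On task $\theta$, every $F\in L^2(P)$ has
$$
H(F)\ge H_k-\langle h_\theta,F\rangle_P.
$$

Take the random dictionary of Theorem 3 and put $W_\theta=\max_j|\langle h_\theta,\chi_j\rangle_P|$. By Lemma 2 and Fubini's theorem, some $\theta$ has $\mathbf EW_\theta\le\kappa_{2N}$, where the expectation is over the dictionary. Fix this task and any $w$.

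Since $H_k\le1$, we may assume $\mathrm{Cert}(w)\le1$. Let $c$ be the coefficients from Theorem 3. Using $H\ge0\ge H_k-1$, then $\min(1,z)\le\sqrt z$, and then Cauchy–Schwarz, we obtain
$$
\mathrm{Cert}(w)\ge\mathbf E\,H(c\cdot\chi)\ge H_k-\mathbf E\min(1,\|c\|_1W_\theta)\ge H_k-\sqrt{\mathbf E\|c\|_1\cdot\mathbf EW_\theta}.
$$
Finally, $\mathbf E\|c\|_1\le(GM_1(w)+1)\sqrt n$. ∎

*Proof of Proposition 2.* Let $\theta'$ be an independent uniform direction, and define
$$
V(x)=\mathbf E_{\theta'}[h_{\theta'}(x)\,w_{\theta'}],\qquad\varphi_t(x)=V(x)^\top\phi(t),\qquad\tilde w=\sum_iy_iV(x_i).
$$

**Cross terms.** For $\varphi_t\ne0$,
$$
\|\varphi_t\|_P=\mathbf E_{\theta'}\big[f_{w_{\theta'}}(t)\,\langle h_{\theta'},\varphi_t/\|\varphi_t\|_P\rangle_P\big].
$$
For each $\tau$, apply Lemma 2 to the at most $s$ normalized functions indexed by its support. Cauchy–Schwarz then gives $\mathbf E_{t\sim Q}\|\varphi_t\|_P\le M\kappa_s$.

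Now let $t\sim Q$ be independent of $\theta$ and of a collection of at most $n$ training inputs. Given $t$ and $\theta$, split the sum over this collection into its mean and its fluctuation:
$$
\mathbf E\Big|\sum_jy_j\varphi_t(x_j)\Big|\le\sqrt n\,\mathbf E\|\varphi_t\|_P+n\,\mathbf E|\langle h_\theta,\varphi_t\rangle_P|\le M(\delta+\delta^2)\le2M\delta. \tag{11}
$$

**Test and training loss.** For a copy $t$ of a fresh example, (11) says that $\mathbf E|f_{\tilde w}(t)|\le2M\delta$. Hence $\mathbf EL(\tilde w)\ge1-2GM\delta$.

For a copy $t$ of training example $i$,
$$
y_if_{\tilde w}(t)=\varphi_t(x_i)+y_i\sum_{j\ne i}y_j\varphi_t(x_j).
$$
By Jensen's inequality, $\ell(\varphi_t(x_i))\le\mathbf E_{\theta'}\ell(h_{\theta'}(x_i)f_{w_{\theta'}}(t))$. Together with (11), this shows that the expected training loss of $\tilde w$ exceeds that of $w_\theta$ by at most $2GM\delta$.

**The ridge term.** By Lemma 2, the operator that sends $\chi$ to the function $\theta\mapsto\langle h_\theta,\chi\rangle_P$ has norm at most $\kappa_s$. Applying its adjoint and then the operator itself, one coordinate at a time, gives
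$$
\mathbf E\|V(x)\|^2\le\kappa_s^2\,\mathbf E\|w_\theta\|^2,\qquad\mathbf E_\theta\big\|\mathbf E_x[h_\theta(x)V(x)]\big\|^2\le\kappa_s^4\,\mathbf E\|w_\theta\|^2.
$$
Therefore $\mathbf E\|\tilde w\|^2\le(\delta^2+\delta^4)\,\mathbf E\|w_\theta\|^2\le\mathbf E\|w_\theta\|^2$, which completes the bound on $\mathbf Eg(\tilde w)$. ∎
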